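# Does the Curvature Index Speak for the True Threshold?

Claude

*Autonomous unpublished manuscript*

## Bounds and an Adequacy Test at a Random Reference Point, Without a Third Derivative

### Abstract

Hait (2026) judges a linearized threshold by comparing it with a quadratic one, through a dimensionless curvature index $u$. At a single reference point, $u$ says nothing about the true threshold unless the third derivative is controlled. We ask what the *distribution* of $u$ says when the reference point is drawn uniformly from a dose window.

Take any curve with a positive, absolutely continuous slope. Set the target a fixed increment above the reference response, and censor crossings outside the window. For every convex loss on understatement, the true displacement ratio then has expected loss at most that of the second-order ratio. The same statement for overstatement is false, and we find the best function of $u$ that works on both sides.

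Given the law of $u$, we determine the exact worst-case probability of overstatement and, for bounded $u$, the exact worst case of every one-sided convex loss. Our bound on the probability of understatement is sharp within a factor of 0.83 at a 10% tolerance, provided the mean of $u$ lies within the margin. We also treat fixed targets and, for understatement, several inputs.

These results give a finite-sample test of adequacy against the true threshold. It applies to independent units with bounded, conditionally unbiased measurements of $u$, and each unit may have its own unknown curve.

## 1 Introduction

Let a response curve have gap $a$ to a target, slope $b$ and second derivative $q$ at a reference point. Write $h_1^*=-a/b$, $h_2^*$ and $h^*$ for the linear, quadratic and true displacements to the target. Hait (2026) proves that

$$R_2:=\frac{h_2^*}{h_1^*}=\frac{2}{1+\sqrt{1-u}},\qquad u=\frac{2qa}{b^2}\le 1, \tag{1}$$

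and calls the linear threshold adequate when $\Theta_{COT}=\log R_2$ is within a tolerance.

Someone who acts on a linear threshold cares about $R=h^*/h_1^*$. Locally the two ratios are unrelated: a smooth increasing curve with prescribed $a<0$, $b>0$ and $q$ can reach the target at any positive distance. Hait's Theorem 4 connects them by assuming a bound on the third derivative. The analyst must therefore control a higher derivative than any that was estimated.

Linear thresholds are often computed at many reference points, as when a marginal effect is extrapolated for each site or individual. Does a population of small indices imply that most of those thresholds are right? With a uniformly randomized reference point it does. A bend that spoils many thresholds must leave a trace in the law of $u$, and we determine how large that trace has to be.

**Direction of error.** As in Hait (2026), linearization *understates* the displacement when $R>1$ and *overstates* it when $R<1$. We set $R_2=\infty$ when $u>1$, where the quadratic has no crossing.

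**Contribution.** In the fixed-increment design of Section 3, we (i) show that $R_2$ dominates $R$ for every convex understatement loss; (ii) find the optimal two-sided replacement for $R_2$; (iii) compute worst cases given the law of $u$; and (iv) derive an adequacy test. Section 6 gives separate results for a fixed target and for several inputs.

## 2 Background and methodological context

### 2.1 Error bounds for linearized crossings

The linear threshold is one Newton step. Classical guarantees bound derivatives on a neighborhood (Ortega and Rheinboldt, 1970) or use all derivatives at a point (Smale, 1986). Rydell, Torres and Larsson (2024) compare linearized and exact distances to constraint surfaces.

The closest population result we know is that of Yueksel (2026). There, the probability that a linear step reaches a decision boundary is approximated by the probability of nonnegative path curvature. The error depends on a Lipschitz constant for the second derivative.

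### 2.2 Flows and their Jacobians

Cruzeiro (1983) and Ambrosio and Figalli (2009) bound $L^p$ norms of the density of a flow by exponential moments of its divergence. Theorem 1 uses the same change of variables and obtains exact constants for hinge losses. The functions $\psi$ and $\chi$ below are standard in exponential integration (Hochbruck and Ostermann, 2010).

### 2.3 Rearrangement and maximal functions

Tail averages control maximal functions (Hardy and Littlewood, 1930; Riesz, 1932; Dubins and Gilat, 1978). This principle supplies the upper bounds in Theorems 3 and 4. The differential inequality in Theorem 2 follows the usual passage from an isoperimetric profile to the measure of an enlarged set (Bobkov and Houdré, 1997). For a centered index, our extremal curve corresponds to a log-concave density with a prescribed score law, an object also used by Ercan (2026).

### 2.4 Equivalence testing

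Our test has the two one-sided form of Schuirmann (1987) and Berger and Hsu (1996). It bounds tail averages through a distribution-function band, as in Thomas and Learned-Miller (2019).

### 2.5 Positioning of the contribution

These tools are established. To our knowledge, the question of what the law of $u$ implies about the true threshold is new, as are the comparison of $R$ with $R_2$ and the worst cases found here. Unlike the bounds of Hait and Yueksel, ours contain no third-derivative term.

## 3 Framework and definitions

Rescale the dose window to $[0,1]$, which changes neither $u$ nor $R$. A *curve* is a function $m$ whose derivative is positive and absolutely continuous on $[0,1]$. Fix an increment $g>0$. From the reference point $x$ the target is $m(x)+g$, as in an added-risk benchmark. Put

$$h(x)=h_1^*=\frac{g}{m'(x)},\qquad k(x)=\frac{u(x)}2=-\frac{g\,m''(x)}{m'(x)^2}=h'(x). \tag{2}$$

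We call $h$ the *profile* and work with $k=u/2$. Every positive absolutely continuous profile arises from a curve, namely $m(x)=g\int_0^x dz/h(z)$.

**Definition 1 (true ratio).** If $m(x)+g\le m(1)$, let

$$R(x)=\frac{m^{-1}\{m(x)+g\}-x}{h(x)}.$$

Otherwise the crossing is *censored*, and $R(x)=\max\{1,(1-x)/h(x)\}$.

A censored crossing is thus charged only with the error that is visible inside the window.

**Definition 2 (population).** A *population* is a random pair $(m,g)$ and an independent reference point $X$, uniform on $[0,1]$, with $E|k(X)|<\infty$. We write $k$ and $R$ for $k(X)$ and $R(X)$. A single fixed curve is a special case.

**Definition 3 (loss).** A *loss* is a convex function $\varphi:\mathbb R\to[0,\infty)$ with $\varphi(1)=0$. It is an *understatement loss* if it vanishes on $(-\infty,1]$, and an *overstatement loss* if it vanishes on $[1,\infty)$. The value $\varphi(\infty)$ is defined as a limit.

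We use two increasing functions,

$$\psi(\kappa)=\int_0^1e^{\kappa s}ds=\frac{e^\kappa-1}{\kappa},\qquad \chi(\kappa)=\int_0^1(1-s)e^{\kappa s}ds. \tag{3}$$

They satisfy $\psi(\kappa)=1+\kappa\chi(\kappa)$ and $\chi(0)=1/2$, and $\psi$ maps $\mathbb R$ onto $(0,\infty)$.

## 4 Structural theory

### 4.1 The path to the true crossing

Let $\tau(x)=\min[1,\{m(1)-m(x)\}/g]$. For $0\le s\le\tau$ define

$$x_s=m^{-1}\{m(x)+sg\},\qquad w_s=\frac{h(x_s)}{h(x)},\qquad \bar R=\int_0^\tau w_s\,ds.$$

For an event $A$, let $A_s$ be the image of $A\cap\{\tau>s\}$ under the map that keeps the curve and moves $x$ to $x_s$.

**Lemma 1.** We have $\dot x_s=h(x_s)$ and, almost everywhere, $\dot w_s=k(x_s)w_s$. Also $R=\bar R$ if $\tau=1$, and $R=\max(1,\bar R)$ otherwise. For $s<1$ and any nonnegative or integrable function $F$ of the curve and the point,

$$E\{F(x_s)\,w_s;\ A,\ \tau>s\}=E(F;\ A_s). \tag{4}$$

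In particular $E\bar R\le1$, and $P(R\ge t)\le1/t$ for $t>1$.

*Proof.* Appendix A.1.

The lemma has a statistical reading. For one curve, let $v$ be the density of $Y=m(X)$. Then

$$\bar R=\frac{\int_0^1v(Y+sg)\,ds}{v(Y)},\qquad k=g\,\frac{v'(Y)}{v(Y)}.$$

The true ratio is a likelihood ratio, and the curvature index is a multiple of the location score.

### 4.2 From the index to the true ratio

**Theorem 1.** In every population,

$$E\{R-\psi(\kappa)\}_+\le\chi(\kappa)\,E(k-\kappa)_+\qquad(\kappa\ge0), \tag{5}$$

$$E\{\psi(\kappa)-R\}_+\le\chi(\kappa)\,E(\kappa-k)_+\qquad(\kappa\le0). \tag{6}$$

For each $\kappa$, some curve gives equality with both sides positive.

*Proof.* Appendix A.2.

Taking $\kappa=0$ gives

$$E\left|R-1\right|\le\tfrac14E|u|. \tag{7}$$

Since $R_2-1=u/4+O(u^2)$, the leading term of (1) bounds the true mean error with no remainder.

**Corollary 1 (domination).** Let $\Gamma(k)=\psi(k)$ for $k\ge0$ and $\Gamma(k)=1+k/2$ for $k\le0$. In every population and for every loss,

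$$E\varphi(R)\le E\varphi\{\Gamma(k)\}. \tag{8}$$

For every understatement loss,

$$E\varphi(R)\le E\varphi\{\psi(u/2)\}\le E\varphi(R_2). \tag{9}$$

*Proof.* Appendix A.3.

**Corollary 2 (optimality).** Suppose that $\tilde\Gamma(0)=1$ and that $\tilde\Gamma$ can replace $\Gamma$ in (8) for all curves and losses. Then $\tilde\Gamma\ge\Gamma$ on $(0,\infty)$ and $\tilde\Gamma\le\Gamma$ on $(-\infty,0)$. Moreover, some curve has $E(1-R)_+>E(1-R_2)_+$.

*Proof.* Appendix A.4.

The quadratic calculation is therefore conservative about understatement on every curve, in the sense of (9). It can be optimistic about overstatement.

## 5 Worst cases for a given law of the index

Let $Q$ be the quantile function of $k$. For $0<p\le1$ define the tail averages, or expected shortfalls,

$$L(p)=\frac1p\int_0^pQ,\qquad U(p)=\frac1p\int_{1-p}^1Q.$$

Both are continuous, $L$ is nondecreasing and $U$ is nonincreasing. Every event $A$ of probability $p$ satisfies

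$$pL(p)\le E(k;A)\le pU(p). \tag{10}$$

In Theorems 2 and 3, suprema are over all populations in which $k$ has the given law. All the lower bounds come from single curves.

### 5.1 Convex losses

Define two profiles,

$$H_+(x)=\Big(\int_{1-x}^1Q\Big)_+,\qquad H_-(x)=\Big(-\int_0^{1-x}Q\Big)_+ .$$

For a Lipschitz profile $H\ge0$, define $R[H]$ by the formulas of Lemma 1, following $\dot x_s=H(x_s)$ for unit time or until the path reaches 1. Put $R[H]=1$ where $H=0$.

**Theorem 2.** Suppose that $k$ is bounded. Then

$$\sup E\varphi(R)=\int_0^1\varphi\{R[H](x)\}\,dx,$$

with $H=H_+$ for every understatement loss and $H=H_-$ for every overstatement loss. If $Ek=0$, then $H_+=H_-$ and the formula holds for every loss.

*Proof.* Appendix A.5.

The extremal profiles sort the index in decreasing order along the dose axis. Their shape does not depend on the loss.

### 5.2 The probability of missing the tolerance

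With $\sup\emptyset=0$, put

$$\pi_-(\kappa)=\sup\{p:L(p)<\kappa\},\qquad \pi_+(\kappa)=\sup\{p:U(p)>\kappa\}.$$

**Theorem 3.** Let $k$ have any integrable law.

(i) For $\kappa<0$, $\ \sup P\{R<\psi(\kappa)\}=\pi_-(\kappa)$.

(ii) For $\kappa>0$, $\ \sup P\{R>\psi(\kappa)\}\le\pi_+(\kappa)$. If $Ek\le\kappa$, this supremum is at least $e^{-\kappa}\pi_+(\kappa)$.

*Proof.* Appendix A.6.

Thus it is not enough for most indices to lie within a margin. The *average* of the most extreme ones must do so, because a short, strong bend affects the reference points that precede it.

We do not know the exact supremum in (ii) for a general law. When only a first moment is specified, both sides can be solved.

**Proposition 1.** Let $\beta>0$.

(i) For $\kappa<0$, the supremum of $P\{R<\psi(\kappa)\}$ subject to $E(-k)_+=\beta$ is $\min(1,\beta/|\kappa|)$.

(ii) For $t>1$ and $\beta\le2(t-1)/(2t-1)$, the supremum of $P(R>t)$ subject to $Ek_+=\beta$ is $\beta/\{2(t-1)\}$.

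*Proof.* Appendix A.7.

## 6 Fixed targets and several inputs

### 6.1 A fixed target

Suppose now that the target $c$ does not move with the reference point. Let $m$ be continuous on $[0,1]$ with $m(x^*)=c$. Assume that $m'$ is positive and locally absolutely continuous away from $x^*$. Put

$$a=m(x)-c,\qquad k=\frac{aq}{b^2},\qquad R=\frac{x^*-x}{h_1^*}.$$

The pair $(m,c)$ may be random. As before, $X$ is uniform and independent of it, and $E|k|<\infty$.

**Theorem 4.** We have $1/R=1-\bar k$, where $\bar k$ is the average of $k$ between $x$ and $x^*$. For $\delta>0$,

$$P(R<e^{-\delta})\le\pi_-(1-e^{\delta}),\qquad P(R>e^{\delta})\le\pi_+(1-e^{-\delta}). \tag{11}$$

For every bounded law with $u\le1$, each bound is attained by some curve.

*Proof.* Appendix A.8.

In particular, Hait's factor of two bounds the true ratio if $u\le1$ all the way to the crossing. The margins in (11) are, however, about half as wide as those given by (1). The extremal curves may have zero or infinite slope at $x^*$.

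### 6.2 Several inputs

Hait (2026) notes that the pointwise theory does not carry over to the nearest distance to a level set. Our understatement bound does carry over, under a geometric condition.

Let $\Omega\subseteq\mathbb R^d$ be open, and let $m\in C^2(\Omega)$ have no critical point. Let $X$ have a positive $C^1$ density $f$ on $\Omega$. Write $\nu=\nabla m/|\nabla m|$ and

$$d_1=\frac g{|\nabla m|},\qquad k=-\frac{g\,\nu^\top(\nabla^2m)\nu}{|\nabla m|^2},\qquad \rho=-d_1\,\frac{\operatorname{div}(f\nu)}f .$$

Here $u=2k$ is Hait's index along the gradient, and $\rho$ measures the loss of reference mass along gradient lines. Let $d^*(x)$ be the distance from $x$ to $\{m=m(x)+g\}\cup\partial\Omega$, and put $R=d^*/d_1$.

**Theorem 5.** (i) If $\rho\le0$ on $\Omega$, then (5) and (9) hold.

(ii) Without that condition, for $\kappa\ge0$ and $t>\psi(\kappa)$,

$$P(R>t)\le E(\rho-k)_++\frac{E(k-\kappa)_+}{\log\{t/\psi(\kappa)\}}.$$

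*Proof.* Appendix A.9.

The constants do not depend on $d$. Part (i) covers a uniform reference point when $m$ has convex sublevel sets. It also covers a nondecreasing reference density when $d=1$ and $m$ is increasing.

## 7 Adequacy inference

Return to the design of Section 3. Fix a tolerance $\delta>0$ and an acceptable miss rate $\gamma\in(0,1)$ for each side. The inadequacy hypothesis concerns the true ratio:

$$H_0:\quad P(R<e^{-\delta})>\gamma\quad\text{or}\quad P(R>e^{\delta})>\gamma .$$

Draw $N$ independent units from the population. Suppose that unit $i$ yields a measurement $K_i\in[-B,B]$, with $B$ known, whose conditional mean given $(m_i,g_i,X_i)$ is $k_i$. No crossing needs to be observed.

**Algorithm 1.** Fix a level $\alpha\le1/2$.

1. Solve $\psi(\kappa_\pm)=e^{\pm\delta}$, and put $\eta=\{\log(1/\alpha)/(2N)\}^{1/2}$.
2. Let $\hat Q$ be the empirical quantile function of the $K_i$. Extend it by $-B$ on $(-\infty,0]$ and by $B$ on $(1,\infty)$.
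3. Compute $\hat L=\gamma^{-1}\int_0^\gamma\hat Q(p-\eta)\,dp$ and $\hat U=\gamma^{-1}\int_{1-\gamma}^1\hat Q(p+\eta)\,dp$.
4. Affirm adequacy if $\hat L>\kappa_-$ and $\hat U<\kappa_+$.

**Theorem 6.** Algorithm 1 has level $\alpha$ for every $N$. If $K_i=k_i$, the following also hold.

(i) Its power tends to one when $L(\gamma)>\kappa_-$ and $U(\gamma)<\kappa_+$.

(ii) When $L(\gamma)<\kappa_-$, no level-$\alpha$ test based only on $k_1,\dots,k_N$ has power above $\alpha$. The same holds when $Ek\le\kappa_+$, $e^{\kappa_+}\gamma<1$ and $U(e^{\kappa_+}\gamma)>\kappa_+$.

*Proof.* Appendix A.10.

On the overstatement side, the tail-average condition is therefore exactly what the indices can certify, apart from the boundary case.

## 8 Numerical illustration

Take $\delta=\log1.10$, so that $\kappa_-=-0.1937$, $\kappa_+=0.1877$ and $e^{-\kappa_+}=0.83$. Let $u$ be uniform on $[-0.4,0.4]$. Then $U(p)=-L(p)=0.2(1-p)$.

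**Table 1.** Margins and miss probabilities, computed from the formulas above. The last two rows give worst cases, taken separately for each side.

| Ratio | Margins for $u$ | Overstatement | Understatement |
|---|---|---|---|
| Second-order $R_2$ | $(-0.440,\ 0.331)$ | 0 | 8.7% |
| True $R$, fixed increment | $(-0.387,\ 0.375)$ | 3.1% | between 5.1% and 6.2% |
| True $R$, fixed target | $(-0.200,\ 0.182)$ | 50.0% | 54.5% |

The second-order criterion finds no material overstatement at any reference point. With a fixed increment, the true overstatement rate is at most 3.1%, whatever the curve. With a fixed target, the same law of $u$ offers much less protection.

The extremal profile in Theorem 2 is $0.2x(1-x)$, which corresponds to a logit curve. Its ratio is $\psi(0.2)/\{1+(e^{0.2}-1)x\}$. Hence $\sup E|R-1|=0.04997$, compared with the bound $0.05$ from (7).

## 9 Discussion

Randomizing the reference point can replace a third-derivative bound. The conclusion then concerns a proportion of thresholds, and it does not certify any particular one.

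Several restrictions matter in use. Nothing is asserted about the curve outside the window, so the fixed-increment bounds are most informative when few crossings are censored. Sharpness is relative to the law of $u$ alone, and knowledge of slopes or doses may narrow the bounds. The plug-in estimate $\hat q\hat a/\hat b^2$ is generally neither bounded nor unbiased, so Theorem 6 does not cover it without a further error allowance.

Two questions remain open: the exact supremum in Theorem 3(ii), and overstatement bounds with several inputs.

## Appendix A. Mathematical proofs

### Proof A.1: Lemma 1

Differentiating $m(x_s)=m(x)+sg$ gives $\partial_sx_s=h(x_s)$ and $\partial_xx_s=w_s$. The map $s\mapsto x_s$ is $C^1$ with positive derivative. Hence $h(x_s)$ is absolutely continuous in $s$, and $\dot w_s=k(x_s)w_s$ almost everywhere.

Also $\bar R=(x_\tau-x)/h(x)$, which gives the stated relation to $R$. For each curve, (4) is the substitution $z=x_s$, and we then average over curves.

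Taking $F=1$ and integrating over $s$ yields $E\bar R\le1$. Since $R=\bar R$ on $\{R>1\}$, Markov's inequality gives the last claim. ∎

### Proof A.2: Theorem 1

The function $y_s=w_s-e^{\kappa s}$ satisfies $y_0=0$ and $\dot y_s=\kappa y_s+\{k(x_s)-\kappa\}w_s$. Therefore

$$w_s-e^{\kappa s}=\int_0^se^{\kappa(s-r)}\{k(x_r)-\kappa\}w_r\,dr. \tag{12}$$

Let $\kappa\ge0$. As $\psi(\kappa)\ge1$,

$$\{R-\psi(\kappa)\}_+=\{\bar R-\psi(\kappa)\}_+\le\int_0^\tau\!\!\int_0^se^{\kappa(s-r)}\{k(x_r)-\kappa\}_+\,w_r\,dr\,ds.$$

By (4), $E[\{k(x_r)-\kappa\}_+w_r;\tau>r]\le E(k-\kappa)_+$. Since $\int_0^1\int_0^se^{\kappa(s-r)}dr\,ds=\chi(\kappa)$, this proves (5).

Let $\kappa\le0$. Censored points have $R\ge1\ge\psi(\kappa)$ and contribute nothing to (6). At the other points, apply the same argument to the negative of (12).

For equality, choose $k_0>\kappa$ in (5) or $k_0<\kappa$ in (6). On $[0,3]$ let $\ell=k_0$ on $[1,2]$ and $\ell=\kappa$ elsewhere. Let $v(y)\propto\exp\int_0^y\ell$ have integral one. Take $g=1$, and let $m$ be the inverse of $y\mapsto\int_0^yv$. Then $h=v\circ m$ and $k=\ell\circ m$.

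The censored points are those with $m(x)>2$. Their paths have $k=\kappa$ throughout, so they contribute nothing. At the remaining points the integrand in (12) has one sign. Their image at time $r$ is $\{r\le m\le2+r\}$, which contains $\{k\ne\kappa\}$. Every inequality above is thus an equality. ∎

### Proof A.3: Corollary 1

Every loss is a nonnegative mixture of the hinges $(r-t)_+$ with $t\ge1$ and $(t-r)_+$ with $t\le1$. It suffices to treat these. Hinges with $t\le0$ vanish at $R$, so write $t=\psi(\kappa)$.

If $k>\kappa\ge0$, then

$$\chi(\kappa)(k-\kappa)=1+k\chi(\kappa)-t\le\psi(k)-t.$$

If $k<\kappa\le0$, then $\chi(\kappa)\le1/2$, and

$$\chi(\kappa)(\kappa-k)=t-1-k\chi(\kappa)\le t-(1+k/2).$$

Theorem 1 now gives (8).

For $0\le u\le1$, the inequalities $2^j\le(j+1)!$ and $\sqrt{1-u}\le1-u/2$ give

$$\psi(u/2)=\sum_{j\ge0}\frac{(u/2)^j}{(j+1)!}\le\frac1{1-u/4}\le R_2.$$

For $u>1$ we have $R_2=\infty$. For $u<0$, an understatement loss vanishes at $\Gamma(u/2)$, $\psi(u/2)$ and $R_2$. This proves (9). ∎

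### Proof A.4: Corollary 2

Fix $k_0>0$ and take $h(x)=\varepsilon+k_0x$ with $\varepsilon\psi(k_0)<1$. Then $k\equiv k_0$, and $R=\psi(k_0)$ near $x=0$. For $1\le t<\psi(k_0)$, the loss $(r-t)_+$ forces $\tilde\Gamma(k_0)>t$.

Fix $k_0<0$ and take the equality example of Proof A.2 with $\kappa=0$. Its index takes only the values $0$ and $k_0$, and

$$E(1-R)_+=\tfrac12|k_0|\,P(k=k_0).$$

This forces $\tilde\Gamma(k_0)\le1+k_0/2$. For $u<0$ we have $R_2\ge(1-u/4)^{-1}>1+u/4$, so the same curve proves the last claim. ∎

### Proof A.5: Theorem 2

Since $k$ is bounded, $H_\pm$ are Lipschitz. Let $T_s^\pm$ be their flows, stopped at 1. Each $T_s^\pm$ is Lipschitz in the starting point $x$. Where $H_\pm(x)>0$, its derivative is $H_\pm(T_s^\pm x)/H_\pm(x)$ before stopping and zero afterwards. In the interior of $\{H_\pm=0\}$ its derivative is one.

We have $H_+(0)=0$ and $H_-(1)=0$. In particular, no path of $H_-$ starting below 1 is stopped. It follows that

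$$\int_0^1T_s^+(p)\,ds\le\int_0^pR[H_+],\qquad \int_0^1\{1-T_s^-(1-p)\}\,ds=\int_{1-p}^1R[H_-]. \tag{13}$$

*Understatement.* Fix $t\ge1$, and let $A=\{R>t\}$ and $p=P(A)$. Put

$$p(s)=P(A_s)=E(w_s;A,\tau>s).$$

This function is continuous on $[0,1)$, because $w_s$ is bounded and $P(\tau=s)=0$. Paths that leave the window can only decrease it. Hence (4) and (10) give, for $s_1<s_2$,

$$p(s_2)-p(s_1)\le\int_{s_1}^{s_2}E(k;A_r)\,dr\le\int_{s_1}^{s_2}H_+\{p(r)\}\,dr.$$

Comparison for Lipschitz differential equations, together with $p(s)\le1$, yields $p(s)\le T_s^+(p)$. By (13),

$$E(R-t)_+=\int_0^1p(s)\,ds-tp\le\int_0^1(R[H_+]-t)_+ .$$

*Overstatement.* Fix $t\le1$ and let $A=\{R<t\}$, with $p$ and $p(s)$ as above. No point of $A$ is censored, so

$$p'(s)=E(k;A_s)\ge-H_-\{1-p(s)\}$$

almost everywhere. Thus $1-p(s)\le T_s^-(1-p)$. By (13),

$$E(t-R)_+=tp-\int_0^1p(s)\,ds\le\int_0^1(t-R[H_-])_+ .$$

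Mixing over $t$ proves both upper bounds.

*Sharpness.* Let $j(x)=Q(1-x)$. If $H_+\not\equiv0$, its support is an interval $[0,x_0]$ on which $H_+'=j$. Concavity of $\int_0^xj$ gives $j\le0$ on $(x_0,1)$. Move this last piece of $j$ to the start of the window. The result is the derivative of a nonnegative profile that first descends to zero and then follows a translate of $H_+$.

Similarly, if $H_-\not\equiv0$, its support is an interval $[x_1,1]$ on which $H_-'=j$, and $j\ge0$ on $(0,x_1)$. Move that first piece to the end of the window.

In either case, add $\varepsilon>0$ to the new profile. This gives a curve whose index has exactly the prescribed law. As $\varepsilon\downarrow0$ the stopped paths converge, so $\bar R$ converges wherever the translated $H_\pm$ is positive.

An understatement loss satisfies $\varphi(R)=\varphi(\bar R)$. For $H_-$, the limiting paths stay away from the right endpoint, so they are eventually uncensored. Fatou's lemma gives the matching lower bounds.

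If $Ek=0$, then $H_+=H_-$ and the same curves serve for both sides. Every loss is the sum of its two one-sided parts. ∎

### Proof A.6: Theorem 3

We use the rising sun lemma (Riesz, 1932). For continuous $G$ on $[0,1]$, the set

$$S=\{x\in(0,1):G(z)>G(x)\text{ for some }z>x\}$$

is open, and $G(x'')\ge G(x')$ for each of its components $(x',x'')$.

*Upper bounds.* Let $\lambda>\kappa>0$, and apply the lemma to each curve with $G(x)=h(x)-\lambda x$. Summing over components and averaging over curves gives $E(k-\lambda;S)\ge0$. If $P(S)>0$, then (10) implies $U\{P(S)\}\ge\lambda>\kappa$. Hence $P(S)\le\pi_+(\kappa)$.

For interior $x\notin S$, we have $h(z)\le h(x)+\lambda(z-x)$ for all $z\ge x$. Thus $\dot x_s\le h(x)+\lambda(x_s-x)$, and integration gives $R\le\psi(\lambda)$. So $P\{R>\psi(\lambda)\}\le\pi_+(\kappa)$. Now let $\lambda\downarrow\kappa$.

For $\lambda<\kappa<0$, use $G(x)=\lambda x-h(x)$. The same argument gives $P(S)\le\pi_-(\kappa)$. Outside $S$, uncensored points have $R\ge\psi(\lambda)$ and censored points have $R\ge1$. Let $\lambda\uparrow\kappa$.

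*Lower bounds.* In (i), take $0<p<\pi_-(\kappa)$ and $\lambda=L(p)<\kappa$. In (ii), take $0<p<\pi_+(\kappa)$ and $\lambda=U(p)>\kappa$. Split the law of $k$ into the corresponding tail, of mass $p$, and a remainder with mean $\mu$.

Build a continuous profile $H$ from two linear blocks. The tail block has length $p$, slope $\lambda$ and minimum value $\varepsilon>0$. The other has length $1-p$ and slope $\mu$. Place it to the right of the tail block if $\mu\ge0$, and to the left otherwise. Then $H\ge\varepsilon$.

Divide each block into $n$ equal cells. On each cell, let $k_n$ run once through the quantile function of that block's part of the law. Then $k_n(X)$ has exactly the prescribed law.

The profile $h_n(x)=H(0)+\int_0^xk_n$ agrees with $H$ at cell endpoints and converges to $H$ uniformly. It is therefore positive for large $n$, and the associated curves converge uniformly. Hence $R_n(x)\to\psi(\lambda)$ whenever the $H$-path from $x$ stays in the interior of the tail block for unit time.

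Along such a path, $H(x_s)=e^{\lambda s}H(x)$. If $\lambda<0$, the path stays inside when $e^\lambda H(x)>\varepsilon$. The measure of these points tends to $p$ as $\varepsilon\downarrow0$. Letting $p\uparrow\pi_-(\kappa)$ proves (i).

If $\lambda>0$, the condition is $e^\lambda H(x)<\varepsilon+\lambda p$, and the measure tends to $e^{-\lambda}p$. When $Ek\le\kappa$, continuity gives $U(p)\to\kappa$ as $p\uparrow\pi_+(\kappa)$. This proves (ii). ∎

### Proof A.7: Proposition 1

(i) We have $L(p)\ge-\beta/p$, so $\pi_-(\kappa)\le\beta/|\kappa|$. For $p<\min(1,\beta/|\kappa|)$, the law with mass $p$ at $-\beta/p$ and the rest at zero has $\pi_-(\kappa)\ge p$. Apply Theorem 3(i).

(ii) The upper bound follows from (5) at $\kappa=0$ and Markov's inequality.

For sharpness, fix $t'>t$. Let $v_0=\beta\,1_{[0,\infty)}$. Define $v_{j+1}=\beta$ on $[0,\infty)$ and

$$v_{j+1}(y)=\frac1{t'}\int_y^{y+1}v_j\qquad(y<0).$$

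These functions are nondecreasing in both $y$ and $j$, and are bounded by $\beta$. Their limit $v$ is positive and satisfies $\int_y^{y+1}v=t'v(y)$ for $y<0$.

By Fubini's theorem, $I_j=\int_{-\infty}^0v_j$ satisfies $t'I_{j+1}=I_j+\beta/2$. Hence

$$I:=\int_{-\infty}^0v=\frac{\beta}{2(t'-1)}.$$

The restriction on $\beta$ gives $I+\beta\le1$.

Define $H$ on $(0,1]$ by $H(\int_{-\infty}^yv)=v(y)$, and put $H=0$ on $(-\infty,0]$. For $0<x<I$, the crossing of this profile is at $x+t'H(x)<1$.

Now let $h_n(x)=n^{-1}+n\int_{x-1/n}^xH$. This profile is positive, Lipschitz and nondecreasing. For large $n$ it has $Ek_+=h_n(1)-h_n(0)=\beta$. It converges to $H$ almost everywhere and is bounded below, uniformly in large $n$, on compact subsets of $(0,1]$.

Dominated convergence in $\int dz/h_n$ gives $R_n\to t'$ almost everywhere on $(0,I)$. Thus the supremum is at least $I$. Let $t'\downarrow t$. ∎

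### Proof A.8: Theorem 4

Differentiating $h_1^*=-a/b$ gives $(h_1^*)'=k-1$, the familiar formula for the derivative of the Newton map. As $k$ is integrable, $h_1^*$ has one-sided limits at $x^*$. These limits vanish, since $(\log|a|)'=-1/h_1^*$ and $\log|a|\to-\infty$. Therefore $h_1^*(x)=\int_x^{x^*}(1-k)$, which is the stated identity.

For $\lambda>\kappa$, let $S$ be the smallest interval containing $x^*$ and $\{\bar k>\lambda\}$. By continuity, the integral of $k-\lambda$ over the part of $S$ on each side of $x^*$ is nonnegative. As in Proof A.6, $P(\bar k>\kappa)\le\pi_+(\kappa)$. Symmetrically, $P(\bar k<\kappa)\le\pi_-(\kappa)$. These bounds give (11).

For attainment, take $x^*=1$. Given a bounded function $k\le1/2$, put

$$H(x)=\int_x^1(1-k),\qquad m(x)=c-\exp\Big\{-\int_0^x\frac{dz}{H(z)}\Big\}.$$

Since $H(x)$ is comparable to $1-x$, this is an admissible curve with $h_1^*=H$ and index $k$. The choice $k(x)=Q(x)$ gives $\bar k(1-p)=U(p)$. The choice $k(x)=Q(1-x)$ gives $\bar k(1-p)=L(p)$. Each yields equality in the corresponding bound. ∎

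### Proof A.9: Theorem 5

Let $x_s$ follow the $C^1$ vector field $d_1\nu$, and let $\tau$ be the smaller of 1 and its lifetime in $\Omega$. Then $m(x_s)=m(x)+sg$. Since $\nu\cdot\nabla d_1=k$, the ratio $w_s=d_1(x_s)/d_1(x)$ satisfies $\dot w_s=k(x_s)w_s$.

The path has length $d_1(x)\int_0^\tau w_s\,ds$. If this length is finite, the path ends on the target level set or on $\partial\Omega$. Hence $R\le\int_0^\tau w_s\,ds$.

By Liouville's formula, the Jacobian of the flow relative to $f$ is

$$J_s=\exp\int_0^s(k-\rho)(x_r)\,dr.$$

The flow is injective, so for $F\ge0$,

$$E\{F(x_s)J_s;\ \tau>s\}\le EF. \tag{14}$$

If $\rho\le0$, then $w_s\le J_s$. The proofs of (5) and (9) then apply with (14) in place of (4). This proves (i).

For (ii), put

$$\omega_s=\exp\Big\{-\int_0^s(\rho-k)_+(x_r)\,dr\Big\},\qquad Z=\int_0^\tau\{k(x_s)-\kappa\}_+\,ds.$$

Then $\omega_\tau\le\omega_s\le J_s$ and $1-\omega_\tau=\int_0^\tau(\rho-k)_+(x_s)\,\omega_s\,ds$. By (14),

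$$E(1-\omega_\tau)\le E(\rho-k)_+,\qquad E(\omega_\tau Z)\le E(k-\kappa)_+.$$

Also $w_s\le e^{\kappa s+Z}$, so $R\le\psi(\kappa)e^Z$. Therefore, with $0\cdot\infty=0$,

$$1\{R>t\}\le1-\omega_\tau+\frac{\omega_\tau Z}{\log\{t/\psi(\kappa)\}}.$$

Taking expectations completes the proof. ∎

### Proof A.10: Theorem 6

Let $F$ and $\hat F$ be the true and empirical distribution functions of the $K_i$. Massart (1990) shows that each of $\sup(F-\hat F)$ and $\sup(\hat F-F)$ exceeds $\eta$ with probability at most $e^{-2N\eta^2}$, provided this number is at most $1/2$. Here it equals $\alpha$.

Suppose that $P(R<e^{-\delta})>\gamma$. Theorem 3 and the monotonicity of $L$ give $L(\gamma)<\kappa_-$. Choose an event $A$, determined by $(m,g,X)$, with $P(A)=\gamma$ and $E(k;A)=\gamma L(\gamma)$. Such an event exists because $X$ is atomless.

Since $E(K;A)=E(k;A)$, the lower $\gamma$-tail average of $K$ is at most $L(\gamma)$. When $F\le\hat F+\eta$, the value $\hat Q(p-\eta)$ is at most the $p$-quantile of $K$, so $\hat L\le L(\gamma)<\kappa_-$. Adequacy is thus affirmed with probability at most $\alpha$. The other part of $H_0$ is symmetric.

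For (i), the Glivenko–Cantelli theorem and bounded convergence give $\hat L\to L(\gamma)$ and $\hat U\to U(\gamma)$ almost surely.

For (ii), continuity gives $\pi_-(\kappa_-)>\gamma$ in the first case and $e^{-\kappa_+}\pi_+(\kappa_+)>\gamma$ in the second. By Theorem 3, some curve in $H_0$ has the same law of $k$. A test based on the indices has the same rejection probability under that curve, where it is at most $\alpha$. ∎
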